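# How Many Monte Carlo Samples Does a Safety Penalty Need in a Diffusion Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian-Guided Diffusion (ALGD) trains a diffusion policy on a score estimated from $N$ Gaussian samples, using an energy with a safety penalty of strength $\rho$. Its error bound has a constant exponential in $\rho$. We show that the true threshold is $N\asymp\log\rho$, and we describe the policy on both sides of it, in continuous time and with exact regression. For any bounded Lipschitz energy, the total variation error is at most a universal constant times $\log(N(D+2))/(NH_*)$, where $D$ is the range of the energy and $H_*$ is the initial mean importance weight. This bound is sharp on path space. For a convex safe set, the limit $\kappa$ of $(\log\rho)/N$ gives three regimes as $\rho\to\infty$. If $\kappa=0$, the sampler recovers the constrained Boltzmann policy. If $0<\kappa<\infty$, the mass within $\varepsilon$ of the boundary falls from order $\varepsilon$ to $\varepsilon^{1+\theta(\kappa)+o(1)}$, where $\theta(\kappa)$ is a universal eigenvalue. If $\kappa=\infty$, as happens for every fixed $N$, the policy collapses onto the centers of the largest balls in the safe set, whatever the reward.

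## 1 Introduction

Safe reinforcement learning (RL) seeks high reward under a cost budget. Cheng et al. (2026) approach it with a diffusion policy whose energy is an augmented Lagrangian. They study the penalty $\rho$ and the Monte Carlo sample size $N$ in separate ablations. Performance degrades at large $\rho$, which they attribute informally to concentration of the importance weights. Yet the Boltzmann policy itself does not collapse: as $\rho\to\infty$, it converges to a positive density on the whole safe set. This suggests studying $\rho$ and $N$ together.

**Monte Carlo Scores.** The estimator in ALGD is due to Akhound-Sadegh et al. (2024), who prove a pointwise error of order $N^{-1/2}$. The same ratio drives the Schrödinger–Föllmer sampler (Huang et al., 2021). For that sampler, Wang and Zhang (2026) obtain a total variation error of order $m/N$ in dimension $m$, plus a discretization term. Like the bound of Cheng et al., theirs depends on a lower bound for the unnormalized density $f$. A safety penalty makes $\inf f$ exponentially small in $\rho$.

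**Hard Constraints.** Huang et al. (2021) and Kaneko and Nakano (2026) treat vanishing densities by mixing the target with a Gaussian. The latter bound the discretization error for the exact drift. Guo et al. (2026) study guidance under a hard constraint. Our concern is the unmodified $N$-sample estimator as a soft constraint becomes hard.

**Bias of Guidance.** Closest in spirit are Dandapanthula and Boffi (2026), who show that finite-particle reward guidance over-concentrates in Gaussian models. Chidambaram et al. (2024) show that strong classifier-free guidance favors extreme points even with exact scores. We know of no earlier result identifying the threshold, boundary exponent or collapse point given here.

| Result | Monte Carlo error | Dependence on the penalty |
|---|---|---|
| Cheng et al. (2026) | $O(1/N)$ in KL | constant at least $1/\inf f=e^{\Omega(\rho)}$ |
| Wang and Zhang (2026) | $O(m/N)$ in TV | through $\inf f$ and four derivatives of $f$ |
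| **This paper** | $O(\log(N\rho)/N)$ in TV | logarithmic, and this is necessary |

We make three contributions. (1) We prove a finite-sample bound that is logarithmic in the range of the energy, and show that it is sharp by computing the limiting path error exactly. Neither result needs convexity. (2) At the critical scale, we determine the exponent with which the policy avoids the boundary. (3) Below that scale, we prove collapse onto the Chebyshev centers of the safe set.

## 2 Preliminaries

**Notation.** We fix a state and omit it. Actions are $x\in\mathbb R^m$, and $Q,Q_c$ are the reward and cost critics. The budget $h$, multiplier $\lambda\ge0$ and temperature $\beta>0$ are fixed. Put
$$
g=Q_c-h,\qquad V=\frac{\sup Q-Q}{\beta},\qquad \Lambda=\frac\rho\beta,\qquad W=\frac\Lambda2\Big[g+\frac\lambda\rho\Big]_+^2 .
$$
Up to an additive constant, the ALGD energy $\mathcal L_A/\beta$ is $U=V+W$. Let $f=e^{-U}$ and $D=\sup U$.

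The safe set is $\mathcal C=\{g\le0\}$, and $d(x)$ is the signed distance to $\partial\mathcal C$, positive inside. We write $\gamma_t$ for the density of $\mathcal N(0,tI)$ and $Z$ for a standard Gaussian vector. The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Diffusion Model.** We index the variance exploding diffusion by its noise variance $t$, which runs from $T$ down to $0$. ALGD regresses its score network on
$$
-\sum_{i=1}^N w_i\nabla U(Y_i),\qquad w_i=\frac{f(Y_i)}{\sum_j f(Y_j)},\qquad Y_i\overset{\text{iid}}\sim\mathcal N(x,tI).\tag{1}
$$
The minimizer of the squared loss is the mean $b(x,t)$ of (1). The trained sampler is therefore
$$
X_t=X_T+\int_t^T b(X_s,s)\,ds+B_{T-t},
$$
where $B$ is a Brownian motion, and its action is $X_0$. Call its path law $\mathbb P$.

The exact sampler has drift $\nabla\log H$, where $H(\cdot,t)=\gamma_t*f$. From a fixed start $x_T$, its path law is
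$$
d\mathbb P^*=\frac{f(X_0)}{H_*}\,d\mathbb B,\qquad H_*=H(x_T,T),
$$
where $\mathbb B$ is the law of Brownian motion. Replacing $f$ by $f_\infty=e^{-V}1_{\mathcal C}$ defines $H_\infty$, the drift $b_\infty=\nabla\log H_\infty$ and the law $\mathbb P_\infty$. By dominated convergence, $\mathbb P^*\to\mathbb P_\infty$ in total variation as $\rho\to\infty$.

Let $\pi_{\mathcal C}\propto f_\infty$ be the constrained Boltzmann policy. Started from $\pi_{\mathcal C}*\gamma_T$, the sampler with drift $b_\infty$ outputs exactly $\pi_{\mathcal C}$.

**Problem Formulation.** Limits are taken along sequences $(\rho_n,N_n)$ with
$$
\rho_n\to\infty,\qquad \frac{\log\rho_n}{N_n}\to\kappa\in[0,\infty].
$$
We show the index $n$ only when needed.

**Assumption 1.** The functions $V,g$ are $C^2$ and bounded together with their first two derivatives. The set $\mathcal C$ is nonempty and compact, and $\nabla g\ne0$ on $\{g=0\}$.

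**Assumption 2.** The sublevel sets of $g$ are convex, and $\nabla g\neq0$ on $\{0\le g<\bar g\}$, where $\bar g=\sup g$. Outside some ball $B(0,R_0)$, both $V$ and $g$ equal their suprema.

The last condition gives worst-case critic values to actions far outside the action set. Assumption 2 covers any smooth convex coercive cost that is smoothly capped at a high level. The reward may be multimodal. Our question is:

> *How fast must $N$ grow with $\rho$ for the sampler to produce $\pi_{\mathcal C}$, and which policy does it produce otherwise?*

## 3 Method

We first derive an exact formula for the mean score. We then bound the sampling error, and finally describe the policy when $N$ is too small. Proofs are in Appendix B.

### 3.1 When Every Sample Is Unsafe

**Proposition 3.1 (Mean score).** *Let $q_u(\cdot,t)=\gamma_t*(1-e^{-uf})$. Then*
$$
b=\int_0^\infty N(1-q_u)^{N-1}\,\nabla q_u\,\frac{du}{u}.\tag{2}
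$$

Let $p(x,t)=\Pr(x+\sqrt tZ\in\mathcal C)$ be the probability that one sample is safe.

> **Why $\log\rho$?** With probability $(1-p)^N$, all $N$ samples are unsafe. The weights still sum to one, so the estimator returns a penalty gradient proportional to $\rho$. Regression averages these batches into an extra drift of size about $\rho(1-p)^N$. This drift vanishes where $p>1-e^{-\kappa}$ and diverges where $p<1-e^{-\kappa}$. The level set $\{p=1-e^{-\kappa}\}$ therefore acts as a moving wall. Lemma B.2 makes this precise.

### 3.2 Sharp Discrepancy Analysis

**Theorem 3.2 (Finite-sample bound).** *There is a universal constant $C$ such that, for every Lipschitz $U:\mathbb R^m\to[0,D]$ and all $m,N,T,x_T$,*
$$
\mathrm{TV}(\mathbb P,\mathbb P^*)\le C\,\frac{\log\big(N(D+2)\big)}{N H_*}.
$$

The Lipschitz constant does not enter the bound. For ALGD, $D=O(\rho)$ and $H_*\to H_\infty(x_T,T)>0$, so the error is $O(\log(N\rho)/N)$.

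**Theorem 3.3 (Exact limiting error).** *Under Assumption 1, for a fixed start $x_T$ and $\kappa<\infty$,*
$$
\mathrm{TV}(\mathbb P_n,\mathbb P_\infty)\longrightarrow \mathbb P_\infty\Big(\min_{0\le t\le T}p(X_t,t)\le1-e^{-\kappa}\Big).
$$
*If $Q$ is constant on $\mathcal C$ and $p_*=p(x_T,T)$, this limit equals*
$$
\min\Big\{1,\ (e^\kappa-1)\frac{1-p_*}{p_*}\Big\}.
$$

For $p_*\le1/2$, the last expression is at least $\min\{1,\kappa/(2p_*)\}$, while the bound of Theorem 3.2 tends to $C\kappa/p_*$. Thus both the factor $\log D$ and the factor $1/H_*$ are necessary.

### 3.3 Boundary Repulsion and Collapse

An error on path space need not be visible in the final action. The next two theorems show that this one is.

For $0<\kappa<\infty$, put
$$
z_\kappa=\Phi^{-1}(1-e^{-\kappa}),\qquad F(z)=\frac z2+\frac{\varphi(z)}{\Phi(z)}.
$$
Let $\theta(\kappa)$ be the lowest eigenvalue of
$$
-y''+\Big(\frac{z^2}4-\frac12\Big)y=\theta y,\qquad y\in L^2[z_\kappa,\infty),\qquad y'(z_\kappa)=F(z_\kappa)y(z_\kappa).\tag{3}
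$$

**Theorem 3.4 (Universal boundary exponent).** *Let Assumptions 1 and 2 hold, let $0<\kappa<\infty$, and fix any law for $X_T$. Then both*
$$
\liminf_{n}\Pr\big(d(X_0)\le\varepsilon\big)\quad\text{and}\quad\limsup_{n}\Pr\big(d(X_0)\le\varepsilon\big)
$$
*are $\varepsilon^{1+\theta(\kappa)+o(1)}$ as $\varepsilon\downarrow0$. Moreover $\theta(\kappa)>0$, with $\theta(\kappa)\to0$ as $\kappa\to0$ and $\theta(\kappa)\to\infty$ as $\kappa\to\infty$.*

Under $\pi_{\mathcal C}$, the same probability has order $\varepsilon$. The excess exponent does not depend on the dimension, the reward, the temperature or the shape of $\mathcal C$.

Let $R=\max d$ be the inradius of $\mathcal C$, and let $\mathcal C^*=\{d=R\}$ be its set of Chebyshev centers.

**Theorem 3.5 (Collapse).** *Let Assumptions 1 and 2 hold, let $\kappa=\infty$, and fix any law for $X_T$. Then $\operatorname{dist}(X_0,\mathcal C^*)\to0$ in probability. In particular, this holds for every fixed $N\ge1$ as $\rho\to\infty$.*

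## 4 Result Analysis

*Question 1: When is the generated policy correct?*

**Corollary 4.1.** *Under Assumptions 1 and 2, let $X_T\sim\pi_{\mathcal C}*\gamma_T$ and $\rho_n\to\infty$. The law of $X_0$ converges weakly to $\pi_{\mathcal C}$ if and only if $N_n/\log\rho_n\to\infty$. In that case it converges in total variation.*

*Proof.* For sufficiency, integrate Theorem 3.3 with $\kappa=0$ over $x_T$. If the condition fails, some subsequence has $\kappa>0$. Theorem 3.4 or 3.5 then rules out weak convergence, because $\pi_{\mathcal C}(d<\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. ∎

*Question 2: Would the failure appear as constraint violations?* **No.** In all three regimes, the probability of an unsafe action tends to zero. For example, take $\mathcal C=[-1,1]$ and $N=6$. As $\rho\to\infty$, the action converges to $0$, even if $0$ is the safe action of lowest reward.

One critical case is explicit. The function $y=ze^{-z^2/4}$ is the ground state of (3), with $\theta=1$, when $z_\kappa>0$ solves $1/z-z=\varphi(z)/\Phi(z)$. This gives $z_\kappa\approx0.84$ and $\kappa\approx1.61$. The boundary mass is then $\varepsilon^{2+o(1)}$.

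*Question 3: Can the dependence on $\rho$ be removed?* **Yes.** It suffices to add $1$ to the denominator of the weights. This is the mixture regularization of Huang et al. (2021) at level $1/N$. It uses the normalization $f\le1$, and hence an upper bound on $Q$.

**Corollary 4.2.** *With weights $w_i=f(Y_i)/(1+\sum_jf(Y_j))$, the sampler is within $C\log(2N)/(NH_*)$ of $\mathbb P^*$ in total variation, for every $\rho$ and a universal $C$.*

*Proof.* These weights give the estimator (1) for $\tilde f=(f+1/N)/(1+1/N)$. Its energy lies in $[0,\log(N+1)]$, and its initial mean weight is at least $H_*$. Its exact path law is a mixture of $\mathbb P^*$ and $\mathbb B$, with weight at most $1/(NH_*)$ on $\mathbb B$. Apply Theorem 3.2. ∎

## 5 Conclusion

The penalty and the sample size of ALGD interact through the ratio $(\log\rho)/N$. A sample size growing slightly faster than $\log\rho$ recovers the constrained Boltzmann policy. With fewer samples, batches containing no safe action push the policy away from the boundary and eventually remove all dependence on the reward.

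## A Limitations

We assume fixed critics, exact regression, continuous time and no clipping of the score. The implementation of Cheng et al. (2026) uses five denoising steps, so we do not claim to account quantitatively for their experiments. Theorems 3.4 and 3.5 need Assumption 2. Sharpness of the rate in Theorem 3.2 is proved on path space. For the final action, we prove sharpness of the threshold but not of the rate.

## B Theoretical Analysis

Martingales and stopping times refer to decreasing $t$. The generator of the sampler is $\mathcal G=-\partial_t+\frac12\Delta+b\cdot\nabla$. For each $n$ the drift is bounded, so $\mathbb P_n$ is equivalent to $\mathbb B$. In particular, by mollification, Itô's formula applies to $C^1$ functions with a locally Lipschitz spatial gradient. Constants $c,C$ may change from line to line and never depend on $n$.

Differentiating the Gaussian kernel gives, for measurable $|k|\le1$,
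$$
|\nabla(\gamma_t*k)|\le t^{-1/2}(\gamma_t*k^2)^{1/2},\qquad |\nabla(\gamma_t*k)(x)|\le \frac mr\ \text{ if }k=0\text{ on }B(x,r).\tag{4}
$$
We also use Prékopa's (1973) theorem that $\gamma_t*1_K$ is log-concave when $K$ is convex.

### B.1 Proof of Proposition 3.1 and Theorem 3.2

The estimator (1) equals $\sum_i\nabla f(Y_i)/S$, with $S=\sum_j f(Y_j)$. Insert the classical identity $1/S=\int_0^\infty e^{-uS}du$. Independence and the relation $\mathbb E[\nabla f(Y_1)e^{-uf(Y_1)}]=\nabla q_u/u$ give (2). ∎

Write $b=b^0+b^1$ for the parts of (2) over $u\le1$ and $u>1$. Let $H_j=\gamma_t*f^j$.

**Lemma B.1.** *For $N\ge2$,*
$$
|b^0-\nabla\log H|\le\frac{16}{NH^2}\sum_{j\ge1}\frac{|\nabla H_j|}{j!}.
$$

*Proof.* For $u\le1$ we have $q_u\ge uH/2$. Hence
$$
(1-q_u)^{N-1}\le e^{-NuH/4},\qquad \int_0^1Nu(1-q_u)^{N-1}du\le\frac{16}{NH^2}.\tag{5}
$$
Let $I=\int_0^1N(1-q_u)^{N-1}du$. We have $(1-u)H\le\partial_uq_u\le H$ and
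$$
\int_0^1N(1-q_u)^{N-1}\partial_uq_u\,du=1-(1-q_1)^N\in\Big[1-\frac1{NH},1\Big].
$$
With (5), this gives $|HI-1|\le16/(NH)$. Now substitute
$$
\frac{\nabla q_u}u=\nabla H+\sum_{j\ge2}\frac{(-u)^{j-1}}{j!}\nabla H_j
$$
in $b^0$, and apply (5) to the sum. ∎

**Proof of Theorem 3.2.** All constants in this proof are universal. Put $\epsilon=4\log(N^2(D+1))/N$. We may assume $N\ge2$ and $\epsilon<H_*$, since the claim is otherwise trivial.

Let $\zeta$ be the first time at which $H(X_t,t)=\epsilon$, with $\zeta=0$ if there is none. Write
$$
\ell=\log(2H_*/\epsilon)\in[\log2,\log N],\qquad \|k\|^2=\mathbb E_{\mathbb B}\int_\zeta^T|k(X_t,t)|^2dt,\qquad e=b-\nabla\log H.
$$

*Step 1: The drift error.* Let $K$ be $H$ or $H+H_j$. Under $\mathbb B$, the process $K(X_t,t)$ is a martingale, and $H\le K\le2H$. Itô's formula for $\log K$ gives $\|\nabla K/K\|^2\le2\ell$. Thus $\|\nabla H_j/H\|\le3\sqrt{2\ell}$ for every $j$, and Lemma B.1 yields
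$$
\|H(b^0-\nabla\log H)\|\le C\sqrt\ell/N.
$$
For $u\ge1$ and before $\zeta$, we have $(1-q_u)^{N-1}\le e^{-N\epsilon/4}$. The martingale $1-q_u(X_t,t)$ lies in $[0,e^{-ue^{-D}}]$, so $\|\nabla q_u\|\le e^{-ue^{-D}}$. Also,
$$
\int_1^\infty e^{-ue^{-D}}\frac{du}u\le D+1.\tag{6}
$$
Minkowski's inequality gives $\|b^1\|\le Ne^{-N\epsilon/4}(D+1)=1/N$. Therefore $\|He\|\le C\sqrt\ell/N$.

*Step 2: Change of measure.* The density process of $\mathbb P^*$ is $H(X_t,t)/H_*$. By optional stopping, $\mathbb P^*(\min_t H\le y)\le y/H_*$. Hence $\underline H=\min_{[\zeta,T]}H(X_t,t)$ satisfies $\mathbb E^*[1/\underline H]\le(1+\ell)/H_*$.

Put $J=\int_\zeta^T|e|^2dt$. By Cauchy–Schwarz,
$$
\mathbb E^*\sqrt J\le\big(\mathbb E^*[1/\underline H]\big)^{1/2}\Big(\mathbb E^*\!\int_\zeta^TH|e|^2dt\Big)^{1/2}\le\frac{\sqrt{1+\ell}\,\|He\|}{H_*}\le\frac{C\ell}{NH_*}.
$$

*Step 3: Total variation.* On the event that $H$ never reaches $\epsilon$, Girsanov's theorem gives $d\mathbb P/d\mathbb P^*=e^{M-J/2}$. Here $M$ is the final value of a $\mathbb P^*$-martingale that starts at zero and has quadratic variation $J$. Since $[1-e^{M-J/2}]_+\le|M|+\sqrt J$, the Burkholder–Davis–Gundy inequality gives
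$$
\mathrm{TV}(\mathbb P,\mathbb P^*)\le\frac\epsilon{H_*}+C\,\mathbb E^*\sqrt J\le C\frac{\log(N(D+2))}{NH_*}.\qquad∎
$$

### B.2 The Wall and Proof of Theorem 3.3

Define
$$
\Omega=(\mathbb R^m\times(0,T])\cup(\operatorname{int}\mathcal C\times\{0\}),\qquad \Omega_\kappa=\Omega\cap\{p>1-e^{-\kappa}\}.
$$
Let $\mathcal C^\delta=\{g\le\delta\}$ and $p^\delta=\gamma_t*1_{\mathcal C^\delta}$.

**Lemma B.2.** *Under Assumption 1, the following hold uniformly on compact subsets of the stated regions.*

*(i) If $\kappa<\infty$, then $b_n\to b_\infty$ on $\Omega_\kappa$.*

*(ii) If $\kappa>0$ and $N\to\infty$, then on $\{t>0\}$*
$$
b_n=b_\infty+o(1)+A_n\big(\nabla p+o(1)\big)
$$
*for scalar functions $A_n\ge0$. Moreover, $A_n\to\infty$ on $\{t>0,\ p<1-e^{-\kappa}\}$.*

*(iii) If $N$ is constant, then on $\{t>0\}$*
$$
\frac{b_n}\Lambda\to N\int_0^{\bar g}\delta\,(1-p^\delta)^{N-1}\nabla p^\delta\,d\delta.
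$$

*Proof.* On a compact subset of $\Omega$, there is $r>0$ such that every point has $t\ge r$ or $d(x)\ge2r$. In the second case, $f_n=e^{-V}$ on $B(x,r)$ for large $n$. So (4) gives $|\nabla H_j|\le Cj$ and $|\nabla q_u|\le C$. Since $f_n\to f_\infty$ boundedly and almost everywhere, $H_n\to H_\infty>0$ and $\nabla H_n\to\nabla H_\infty$ uniformly on this set.

Suppose $N\to\infty$. Lemma B.1 gives $b_n^0\to b_\infty$. The part of (2) over $[1,N]$ is at most $CNe^{-NH_n/4}\log N\to0$. The remaining part is $\int_N^\infty\nabla q_u\,\nu_n(du)$, where
$$
\nu_n(du)=N(1-q_u)^{N-1}\frac{du}u.
$$
Set $A_n=\nu_n[N,\infty)$.

(i) We have $q_N\ge p-o(1)$ and $D\le C\Lambda$. Since $q_u$ increases in $u$, (6) gives
$$
A_n\le CN\Lambda(1-p+o(1))^{N-2}.
$$
This tends to zero uniformly on compact subsets of $\Omega_\kappa$.

(ii) Put $u_\delta=e^{\Lambda\delta^2/2}$. For all but countably many $\delta>0$, the level set $\{g=\delta\}$ is null. For such $\delta$, we have $1-e^{-u_\delta f_n}\to1_{\mathcal C^\delta}$ almost everywhere. Hence $q_{u_\delta}\to p^\delta$, together with its gradient. Using $\log N=o(\Lambda)$ and (6), we obtain for small such $\delta$
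$$
A_n\ge\tfrac14N\Lambda\delta^2(1-p^\delta-o(1))^{N-1},\qquad
\nu_n[u_\delta,\infty)\le CN\Lambda(1-p^\delta+o(1))^{N-2}.
$$
The first bound, with $\delta$ small enough, proves the claimed divergence. Applying it with some $\delta'<\delta$, and using $p^{\delta'}<p^\delta$, shows that $\nu_n[u_\delta,\infty)=o(A_n)$.

For $N\le u\le u_\delta$, monotonicity in $u$ and (4) give
$$
|\nabla q_u-\nabla p|\le C(p^\delta-p)^{1/2}+o(1).
$$
Letting $\delta\downarrow0$ proves (ii).

(iii) By (4), $|b^0|\le Nt^{-1/2}$. In $b^1$, substitute $u=u_\delta$, so that $du/u=\Lambda\delta\,d\delta$. The bound $|\nabla q_u|\le t^{-1/2}e^{-ue^{-D}}$ justifies dominated convergence. ∎

**Proof of Theorem 3.3.** Let $L_n$ and $L_\infty$ be the densities with respect to $\mathbb B$, so that the distance is $\mathbb E_{\mathbb B}[L_\infty-L_n]_+$. Only paths ending in $\operatorname{int}\mathcal C$ contribute.

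If such a path has $\min_t p>1-e^{-\kappa}$, its graph is a compact subset of $\Omega_\kappa$. Localizing Girsanov's formula and using Lemma B.2(i) gives $L_n\to L_\infty$ in probability on this event. When $\kappa=0$, this covers every contributing path.

Otherwise, the continuous martingale $p(X_t,t)$ reaches $(0,1-e^{-\kappa}]$ and ends at $1$. Being a time-changed Brownian motion, it almost surely goes strictly below $1-e^{-\kappa}$. Since $p(\cdot,t)$ is analytic and nonconstant, its critical set is null. The path therefore spends positive time in $\{p<1-e^{-\kappa},\nabla p\ne0\}$.

Lemma B.2(ii) and Fatou's lemma now give $J_n=\int_0^T|b_n|^2dt\to\infty$ on this event. But $L_n^{1/2}e^{J_n/8}$ is a stochastic exponential, with mean one. Hence $L_n\to0$ in probability there. Dominated convergence proves the first claim.

Finally, suppose $Q$ is constant on $\mathcal C$, and put $y=1-e^{-\kappa}$. If $p_*>y$, optional stopping shows that $p$ reaches $y$ with $\mathbb B$-probability $(1-p_*)/(1-y)$. The density process of $\mathbb P_\infty$ at that time is $y/p_*$, and the product is the stated value. If $p_*\le y$, the probability is one. ∎

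### B.3 A Confinement Lemma

From now on, Assumptions 1 and 2 hold and the law of $X_T$ is fixed.

**Lemma B.3.** *Let $0<t_1<t_2<t_3\le T$, and let $\Psi(x,t)$ be $C^1$ with a locally Lipschitz spatial gradient. Suppose $b_n\cdot\nabla\Psi\to-\infty$ uniformly on compact subsets of $\{\Psi\ge0,\ t_1\le t\le t_3\}$. Then $\sup_{t_1\le t\le t_2}[\Psi(X_t,t)]_+\to0$ in probability.*

*Proof.* The function $1-e^{-uf}$ is a constant plus a nonnegative function supported in $\bar B(0,R_0)$. Thus $x\cdot\nabla q_u\le0$ for $|x|\ge R_0$, and (2) gives $x\cdot b_n\le0$ there. So $\mathcal G[|x|-R_0]_+^2\le m$, and $\sup_t|X_t|$ is tight uniformly in $n$. We may therefore kill the process when it leaves a large ball.

On that ball, $b_n\cdot\nabla\Psi\le-K_n$ wherever $\Psi\ge0$, with $K_n\to\infty$. For $\chi=[\Psi]_+^3$ and large $n$,
$$
\mathcal G\chi\le(C-3K_n)[\Psi]_+^2+C[\Psi]_+\le-cK_n\chi+C/K_n.
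$$
Grönwall's inequality shows that the mean of $\chi$ at time $t_2$ tends to zero for the killed process. The maximal inequality for the nonnegative supermartingale $\chi+Ct/K_n$ completes the proof. ∎

### B.4 Proof of Theorem 3.4

Near the boundary, the wall lies at depth about $z_\kappa\sqrt t$. The link between square-root boundaries and parabolic cylinder eigenvalues goes back to Breiman (1967), who treated absorption.

*Step 1: The eigenfunction.* Problem (3) has discrete spectrum. Integration by parts puts its quadratic form in the shape
$$
\int_{z_\kappa}^\infty\Big(y'+\frac{zy}2\Big)^2dz+\Big(z_\kappa+\frac{\varphi(z_\kappa)}{\Phi(z_\kappa)}\Big)y(z_\kappa)^2.
$$
The boundary coefficient is positive, so $\theta>0$. The trial function $e^{-z^2/4}$ shows that $\theta\to0$ as $\kappa\to0$. For $z_\kappa\ge0$, the original form gives $\theta\ge z_\kappa^2/4-1/2$, which diverges as $\kappa\to\infty$.

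Let $y>0$ be the ground state, which is a multiple of the parabolic cylinder function of index $\theta$. Put $\psi=e^{-z^2/4}y/\Phi$ and $\mu=(1+\theta)/2$. Since $F'+F^2=z^2/4+1/2$,
$$
\tfrac12\psi''+F\psi'=-\mu\psi,\qquad\psi'(z_\kappa)=0.
$$
This equation shows that $e^{z^2/2}\Phi^2\psi'$ decreases wherever $\psi>0$. So $\psi$ decreases on $[z_\kappa,\infty)$, and its continuation is positive and increasing just to the left of $z_\kappa$. We use the standard asymptotics $\psi\sim cz^\theta e^{-z^2/2}$ and $\psi'/\psi\sim-z$ as $z\to\infty$, and the bound $|F'|\le1/2$.

*Step 2: The normal drift.* Choose $r_0>0$ so that $d$ is $C^2$ on $\{|d|\le2r_0\}$. Call $\{|d|\le r_0\}$ the collar. Let $\tilde d$ be a $C^2$ function on $\{d\ge-r_0\}$ that equals $d$ on the collar and satisfies $r_0\le\tilde d\le d$ further inside. Put $z=\tilde d(x)/\sqrt t$, and define on the collar
$$
F_n=\frac z2+\sqrt t\,\Big(\frac12\Delta d+b_n\cdot\nabla d\Big).
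$$
For large $L$, (4) and the bound $p\ge\Pr(|Z|\le L)$ give
$$
p>1-e^{-\kappa},\quad |b_\infty|\le C\Big(1+\frac1{L\varepsilon}\Big)\qquad\text{on }\{d\ge L\varepsilon,\ t\le\varepsilon^2\},\tag{7}
$$
with $C$ independent of $L$ and $\varepsilon$.

As $t\to0$ with $z$ bounded, the set $(\mathcal C-x)/\sqrt t$ approaches a half-space. Uniformly for such points,
$$
p=\Phi(z)+o(1),\quad \sqrt t\,\nabla p\cdot\nabla d=\varphi(z)+o(1),\quad \sqrt t\,b_\infty\cdot\nabla d=\frac{\varphi(z)}{\Phi(z)}+o(1).
$$

Fix a small $\eta>0$, then a large $L$, and then a small $t_0<1$. Combine Lemma B.2(i) and (ii) with these limits for $z\le L$, and with (7) for $z\ge L$. For every $t_1\in(0,t_0)$ and all large $n$, we obtain on the collar, for $t_1\le t\le t_0$,
$$
F_n\ge F(z)-\eta\ \text{ if }z\ge z_\kappa-\eta,\qquad F_n\le F(z)+\eta\ \text{ if }z\ge z_\kappa+\eta.\tag{8}
$$

Let $G_n$ be the event that $d(X_t)\ge(z_\kappa-\eta)\sqrt t$ throughout $[t_1,t_0]$. We claim that $\Pr(G_n)\to1$. For $t\le2t_0$ we have $\max_xp>1-e^{-\kappa}$, so log-concavity gives $\nabla p\ne0$ on $\{p<1-e^{-\kappa}\}$. By Lemma B.2(ii), Lemma B.3 applies to $\Phi(z_\kappa-\eta/2)-p$. A supporting half-space gives $p\le\Phi(d/\sqrt t)$, and the claim follows.

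*Step 3: Two Lyapunov functions.* On $\{z\ge z_\kappa-\eta\}$, define
$$
\Psi_\pm=t^{-\mu_\pm}\psi(z\pm\eta)^{1\mp\eta},\qquad\mu_\pm=(1\mp\eta)(\mu\mp2\eta).
$$
With $\sigma=(\psi'/\psi)(z\pm\eta)$, a direct computation on the collar gives
$$
\frac{t\,\mathcal G\Psi_\pm}{\Psi_\pm}=\mu_\pm+(1\mp\eta)\Big[-\mu\mp\frac\eta2\sigma^2+\big(F_n-F(z\pm\eta)\big)\sigma\Big].
$$
For $\Psi_+$ we have $\sigma\le0$, so by (8) the last product is at most $2\eta|\sigma|$. For $\Psi_-$ we have $\sigma\ge0$ when $z\le z_\kappa+\eta$, and (8) is two-sided otherwise. So the product is at least $-2\eta|\sigma|$.

Since $2|\sigma|-\sigma^2/2\le2$, we conclude that
$$
\mathcal G\Psi_+\le0\le\mathcal G\Psi_-\quad\text{on the collar}.
$$
On $\{d\ge r_0,\ t\le t_0\}$, the drift is uniformly bounded by (7) and Lemma B.2(i). The Gaussian decay of $\psi$ then gives $|\mathcal G\Psi_\pm|\le1$ there, if $t_0$ is small.

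From now on, $t_1=\varepsilon^2$ with $\varepsilon$ small, and constants do not depend on $\varepsilon$. We stop the process when $G_n$ fails. By (7) and Lemma B.2(i), for large $n$,
$$
|b_n|\le1/\varepsilon\quad\text{on }\{d\ge L\varepsilon,\ t\le\varepsilon^2\}.\tag{9}
$$

*Step 4: Upper bound.* Itô's formula gives $\mathbb E[\Psi_+(X_{t_1},t_1);G_n]\le C$. Given the value of $z$ at time $t_1$, (9) shows that the probability of $d(X_0)\le\varepsilon$ is at most
$$
\Pr\Big(\sup_{s\le1}|B_s|\ge z-L-1\Big)\le C\psi(z+\eta)^{1-\eta}.
$$
Hence $\limsup_n\Pr(d(X_0)\le\varepsilon)\le C\varepsilon^{2\mu_+}$.

*Step 5: Lower bound.* Fix $t_2\le t_0/4$ so small that $\Psi_-(\cdot,t_2)\ge2$ on the shell $\{L+1\le z\le L+2\}$. We first show that $X_{t_2}$ lies in this shell with probability bounded below for large $n$.

By (8), while $z_\kappa-\eta\le z\le L+2$ and $t_0/2\le t\le t_0$, the process $d(X_t)$ is a Brownian motion plus a drift that is bounded below. Since $\Pr(G_n)\to1$, it reaches $\{z\ge L+2\}$ during this interval with probability bounded below.

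From any such point, a Brownian motion has probability bounded below of staying in $\{d\ge L\sqrt t\}$ and lying in the shell at time $t_2$. The drift $b_n$ is uniformly bounded on that region for $t_2\le t\le t_0$. Girsanov's theorem transfers the bound to $X$.

Now apply Itô's formula to $\Psi_-$ from time $t_2$, on the event that $X_{t_2}$ is in the shell. For fixed $t_1$, the function $\Psi_-$ is bounded, so the complement of $G_n$ contributes $o(1)$. We obtain
$$
\liminf_n\mathbb E[\Psi_-(X_{t_1},t_1);G_n]\ge c.
$$
Put $\ell=\log(1/\varepsilon)$. Since $\psi(\ell-\eta)$ is smaller than every power of $\varepsilon$,
$$
\liminf_n\Pr\big(d(X_{t_1})\le\ell\varepsilon\big)\ge c\varepsilon^{2\mu_-}.
$$
To end at depth greater than $3\ell\varepsilon$, such a path must reach depth $2\ell\varepsilon$ and then move a further distance $\ell\varepsilon$. By (9), this has conditional probability at most $1/2$. Therefore
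$$
\liminf_n\Pr\big(d(X_0)\le3\varepsilon\log(1/\varepsilon)\big)\ge c\varepsilon^{2\mu_-}.
$$
Since $2\mu_\pm\to1+\theta$ as $\eta\downarrow0$, the theorem follows. ∎

### B.5 Proof of Theorem 3.5

By passing to subsequences, we may assume that $N\to\infty$ or that $N$ is constant. The set $\mathcal C^*$ is compact and convex. Let $x^*$ be the projection of $x$ onto it, and put $v=x^*-x$. Fix $\eta\in(0,R/4)$, and choose
$$
r=\max\{d(x):|v|\ge\eta\}<r'<R'<R.
$$

*Step 1: Attraction at small positive times.* Let $|v|\ge\eta$, and put
$$
\xi_\delta=1-p^\delta(x,t),\qquad\alpha=\Pr(\sqrt t|Z|\ge R),\qquad\alpha'=\Phi(-r'/\sqrt t).
$$
Then $\alpha/\alpha'\to0$ as $t\to0$. Since $p^\delta(x^*,t)\ge1-\alpha$ for $\delta\ge0$, log-concavity gives
$$
\nabla p^\delta\cdot v\ge(1-\xi_\delta)\log\frac{1-\alpha}{1-\xi_\delta}.\tag{10}
$$
If $x$ has signed depth at most $r'$ in $\mathcal C^\delta$, a supporting half-space gives $\xi_\delta\ge\alpha'$. The right side of (10) is then positive for small $t$. In particular, $\nabla p\cdot v>0$.

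For constant $N$, we also need
$$
\int_0^{\bar g}\delta\,\xi_\delta^{N-1}\,\nabla p^\delta\cdot v\,d\delta>0.\tag{11}
$$
If $x$ is within $r'$ of $\{g=\bar g\}$, the integrand is positive. It remains to treat the compact set of $x$ with $|v|\ge\eta$ and distance at least $r'$ from $\{g=\bar g\}$.

On that set, $\max_{\bar B(x,r')}g>[g(x)]_+$. This follows from $d(x)\le r$ when $g(x)<0$, and from $\nabla g(x)\ne0$ otherwise. By compactness, the gap is at least $3\delta_0$ for some $\delta_0>0$.

When $\delta-[g(x)]_+\in[\delta_0,2\delta_0]$, the depth of $x$ in $\mathcal C^\delta$ lies between $\delta_0/\|\nabla g\|_\infty$ and $r'$. So $\alpha'\le\xi_\delta\le1/2$ for small $t$, and by (10) these levels contribute at least $\delta_0^2(\alpha')^N/4$. Negative contributions require $\xi_\delta<\alpha$, and they total at most $\bar g^2\alpha^N$ in absolute value. This proves (11) for small $t$, uniformly in $x$.

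Lemma B.2(ii) or (iii) now gives $t_0>0$ such that $b_n\cdot v\to\infty$ uniformly on compact subsets of $\{|v|\ge\eta,\ 0<t\le t_0\}$. Applying Lemma B.3 to $|v|^2-\eta^2$, we get
$$
\Pr\big(\operatorname{dist}(X_t,\mathcal C^*)\le2\eta\big)\to1\qquad\text{for every }t\in(0,t_0).\tag{12}
$$

*Step 2: The penalty points inward down to $t=0$.* Let $\eta\le|v|\le3\eta$ and $e=v/|v|$. Define
$$
\omega(s)=\mathbb E\frac{e^{-s}}{e^{-s}+\sum_{j\ge2}f(Y_j)},\qquad\Gamma(s)=\int_0^s\omega.
$$
The function $\omega$ is nonincreasing, so $\Gamma$ is concave. Also $c\,\omega(W)\le\omega(U)\le\omega(W)$, with $c=\exp(-\sup V)$. Separating $V$ from $W$ in (1) gives
$$
b_n\cdot e\ge-\|\nabla V\|_\infty+N(cI_--I_+),\qquad I_\pm=\int[\pm\partial_e\Gamma(W(y))]_+\,\gamma_t(y-x)\,dy.
$$

To bound $I_+$, suppose $\partial_eW(y)>0$, and let $\nu=\nabla g(y)/|\nabla g(y)|$. For large $n$, the convex set $\{g\le g(y)\}$ contains $B(x^*,R')$. Therefore
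$$
|y-x|\ge\nu\cdot(y-x^*)+\nu\cdot v\ge R'.
$$
Along each line parallel to $e$, the function $\Gamma(W)$ first decreases and then increases, so its total increase is at most $\Gamma(\sup W)$. Only lines meeting $B(0,R_0)$ contribute. Hence
$$
I_+\le C\,\Gamma(\sup W)\,t^{-m/2}\exp\big(-(R')^2/2t\big).
$$

To bound $I_-$, let $y_0$ be a point of $\partial\mathcal C$ nearest to $x$, with outer normal $\nu_0$. Then
$$
\nu_0\cdot v=d(x)-\nu_0\cdot(y_0-x^*)\le r-R<0.
$$
Thus $\partial_eg(y_0)\le-c$, uniformly in $x$. By uniform continuity of $\nabla g$, the ball $B(x,r')$ contains a cylinder of fixed size, with axis $e$, on each fiber of which $g$ falls from above $\delta_1$ to below $-\delta_1$. Here $\delta_1>0$ is fixed.

For large $n$, the function $\Gamma(W)$ falls along each fiber by at least $\Gamma(\Lambda\delta_1^2/2)$. By concavity and the bound $\sup W\le C\Lambda$, this is at least $c\,\Gamma(\sup W)$. So
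$$
I_-\ge c\,\Gamma(\sup W)\,t^{-m/2}\exp\big(-(r')^2/2t\big).
$$
Since $r'<R'$, after decreasing $t_0$ we have $b_n\cdot e\ge-\|\nabla V\|_\infty$ on $\{\eta\le|v|\le3\eta,\ 0<t\le t_0\}$, for all large $n$.

*Step 3: Conclusion.* By Step 2, $\mathcal G[|v|-2\eta]_+^2\le C$ on $\{|v|\le3\eta,\ t\le t_0\}$. Start at a time $t<t_0$ and stop when $|v|=3\eta$. Itô's formula and (12) give
$$
\limsup_n\Pr\big(\operatorname{dist}(X_0,\mathcal C^*)\ge3\eta\big)\le Ct/\eta^2.
$$
Let $t\downarrow0$. Since $\eta$ was arbitrary, the theorem follows. ∎
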